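\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\vol{\operatorname{vol}}
\def\cov{\operatorname{cov}}
\def\size{\mathtt{size}}
\def\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}
\title{Faces and Lifts of Linear Invariants\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An invariant polytope certifies a linear system in linear arithmetic. We ask how short its description can be when auxiliary variables are allowed. Call a pair of eigenvalues $a\pm\iota b$, $b>0$, of a stable system a mode of frequency $b$ and quality $b/|a|$. We prove that if $m$ modes have quality at least $Q\geq 2$ and frequencies within a factor two of each other, then every full-dimensional invariant polytope has at least $Q^{cm}$ faces, counted over all dimensions. The constant $c>0$ is absolute, and the Jordan structure is arbitrary. When all $m$ modes of an $n$-dimensional stable system have comparable frequencies, and qualities between $Q$ and a fixed power of $Q$, it follows that the least number of inequalities describing such a polytope is $\Theta(n+m\log Q)$. The lower bound also holds if the polytope is described by an existential formula with arbitrary Boolean structure, or by a ReLU network. For fixed $m$ and bounded frequency ratios, we sharpen the face bound to the optimal order $Q^m$.
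\end{abstract}

\section{Introduction}

Every stable linear system $d\vec{x}/dt=A\vec{x}$ has an invariant ellipsoid, and it also has an invariant polytope. The polytope has the advantage that it can be handled by decision procedures for linear arithmetic. Its drawback is size: a slowly decaying oscillation can only be enclosed by a polygon with many edges.

Tiwari~\cite{Tiwari} asked how the required size depends on the eigenvalues of $A$. He studied invariants that are conjunctions of $k$ linear inequalities, called $k$-LIs. For a system with $m$ oscillatory modes of quality about $Q$, his construction takes one polygon with about $Q$ edges for each mode. His necessary condition comes from a planar section, and so it accounts for one mode only. His examples show that modes can indeed share inequalities.

A formula of linear arithmetic need not list the facets of the set it defines, because it can use auxiliary variables. We call a conjunction with existentially quantified variables a {\em lifted} description. A construction of Ben-Tal and Nemirovski~\cite{BTN} describes each polygon in this way with $O(\log Q)$ inequalities, for a total of $O(n+m\log Q)$. Planar sections give a lower bound of only $\Omega(n+\log Q)$. The question is therefore whether the cost of an oscillation must be paid for every mode, or whether a well chosen polytope and a well chosen formula can pay it once.

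Our main result is that, for modes of comparable frequency, it must be paid for every mode. Theorem~\ref{thm:main} states that $m$ modes of quality at least $Q$ in one octave of frequencies force every invariant polytope to have $Q^{cm}$ faces, with an absolute constant $c>0$. Since a formula with $k$ atoms can define a polytope with at most $3^k$ faces, we get the size $\Theta(n+m\log Q)$ for {\em every} stable system whose modes have comparable frequencies and qualities between $Q\geq2$ and a fixed power of $Q$. For these systems, the necessary and the sufficient condition depend only on the eigenvalues, and they agree up to a factor that is independent of the dimension.

Theorem~\ref{thm:exact} gives the exact exponent. For fixed $m$ and bounded frequency ratios, resonant or not, at least a constant times $Q^m$ faces are needed. The product of polygons attains this order when the qualities are all of order $Q$.

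There are two limits to these results. The lower bounds concern convex invariants, although the formulas describing them may contain disjunctions. Also, when the frequencies or the logarithms of the qualities are spread over many scales, our bounds can differ by the number of scales; see Corollary~\ref{cor:size}(c).

\section{Preliminaries}

\subsection{Polytopes and Invariants}

A {\em polytope} is a bounded convex polyhedron $P\subset\R^n$ with nonempty interior. We write $f(P)$ for the number of its nonempty faces of all dimensions. The simplex has the fewest, so $f(P)\geq2^n$. A polytope is {\em symmetric} if $P=-P$.

A real matrix $A$ is {\em stable} if all its eigenvalues have negative real part. The polytope $P$ is {\em invariant} for $A$ if $e^{tA}P\subseteq P$ for all $t\geq0$. For stable $A$, this implies $0\in P$. By Nagumo's condition~\cite{BM}, $P$ is invariant if and only if
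\begin{equation}\label{eq:nagumo}
\ip{p}{Ax}\leq0\quad\mbox{for every $x\in P$ and every outer normal $p$ of $P$ at $x$.}
\end{equation}

We write $\sigma_1(U)\geq\sigma_2(U)\geq\cdots$ for the singular values of a matrix $U$, and $\|U\|$, $\|U\|_1$, $\|U\|_2$ for its operator, trace, and Frobenius norms. The Euclidean norm is $|\cdot|$, and $P^\circ$ is the polar of $P$. Logarithms are natural unless a base is shown.

\subsection{Lifted Invariants}

\begin{definition}[Lifted $k$-LI]
A lifted $k$-LI for $A$ is an invariant polytope of the form $\{x\mid\exists z:\ F_1x+F_2z\leq b\}$, where the system has $k$ inequalities and $z$ has any dimension. We denote the least such $k$ by $\size(A)$.
\end{definition}

The number of faces bounds the length of many kinds of description. Part~(a) below is a standard observation~\cite{Goemans}.

\begin{proposition}\label{prop:faces}
Let $P$ be a polytope.
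\begin{itemize}
\item[(a)] If $P$ has a lifted description with $k$ inequalities, then $f(P)\leq2^k$.
\item[(b)] If $P$ is defined by $\exists z:\phi(x,z)$, where $\phi$ is any Boolean combination of $k$ linear atoms, then $f(P)\leq3^k$.
\item[(c)] If $P=\{x\mid V(x)\leq1\}$, where $V$ is computed by a feedforward network with $k$ ReLU units, then $f(P)\leq2\cdot3^k$.
\item[(d)] If $P$ is a union of $k$ simplices, then $f(P)\leq2^{n+1}k$.
\end{itemize}
\end{proposition}
\begin{proof}
A relatively open convex subset of $P$ lies in the relative interior of a single face~\cite[Thm.~18.2]{Rock}. So it suffices to write $P$ as a union of the stated number of such sets. For (a) and (b), fix the sign of the affine function in each atom, and project the resulting set to $x$. In (a) each function has two admissible signs. For (c), fix the signs of the inputs of all units and the sign of $V-1$. For (d), take the relative interiors of the faces of the simplices. \qed
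\end{proof}

\subsection{Modes and the Size Problem}

A {\em mode} of a stable matrix $A$ is a pair of eigenvalues $a\pm\iota b$ with $b>0$. Modes are counted with algebraic multiplicity. The {\em frequency} of the mode is $b$ and its {\em quality} is $q=b/|a|$. Our problem is to estimate $\size(A)$ from the eigenvalues. The quantity we compare it with is
$$H(A)\;=\;\sum_{\mathrm{modes}}\log_2(1+q).$$

Lower bounds can be proved for any chosen set of modes.

\begin{lemma}\label{lem:quotient}
Let $P$ be an invariant polytope for a stable $A$, and choose $m\geq1$ modes of $A$. There is a $2m\times2m$ matrix $A'$ with exactly these modes, and an invariant polytope $P'$ for $A'$, such that $f(P')\leq f(P)$. Moreover, $P'-P'$ is a symmetric invariant polytope for $A'$ with at most $f(P)^2$ faces.
\end{lemma}
\begin{proof}
Put $A$ in real Schur form with the chosen modes last. The projection $\pi$ onto the last $2m$ coordinates satisfies $\pi A=A'\pi$, so $P'=\pi P$ is invariant. Distinct faces of $P'$ have distinct faces of $P$ as preimages. Finally, every face of $P'-P'$ is the difference of two faces of $P'$. \qed
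\end{proof}

\section{Motivation and Related Work}

The link between the location of eigenvalues and the size of a polyhedral Lyapunov function is classical~\cite{Kiendl,BP,BM}, and the closest work to ours is~\cite{Tiwari}. The planar discrete-time problem is governed by the Karpelevi\v{c} theorem; see~\cite{VG} for a recent account. In~\cite{Tiwari}, and for a related problem in~\cite{Harks}, lower bounds are carried to higher dimension by a planar section. For switched and hybrid systems there are unbounded lower bounds~\cite{AJ} and hardness results~\cite{BS}, but these rely on having several matrices.

The costs of different modes do not obviously add up. Consider $\dot x_i=x_{i+1}-x_i$ with $x_{n+1}=-x_1$, a family from which examples in~\cite{Tiwari} are drawn. Its modes have qualities $\cot((2j-1)\pi/2n)$, whose sum has order $n\log n$. Yet the cube, with $2n$ facets, is invariant. For lifted descriptions, exact additivity can fail even for a Cartesian product~\cite{Liu}.

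Ben-Tal and Nemirovski~\cite{BTN} showed that a polytope approximating the Euclidean ball within a factor $1+\delta$ needs $\Omega(n\log(1/\delta))$ lifted inequalities. An invariant polytope need not resemble a ball, since it only has to respect one flow. Nor does it suffice to count only facets, or only vertices. For $m$ uncoupled modes of quality $Q$, the product of invariant polygons has $O(mQ)$ facets, and their convex hull is an invariant with $O(mQ)$ vertices. Our proofs count faces of intermediate dimension. The exponent in Theorem~\ref{thm:exact} was suggested by the bounds of Lim and Weinberger~\cite{LW} on triangulations of lens spaces. They deal with an exact finite symmetry, and we do not use their method.

\section{Synthesizing Lifted Linear Invariants}

The sufficient condition combines the product construction of~\cite{Tiwari} with the folding construction of~\cite{BTN}. We include the proof to fix the constants.

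\begin{theorem}[Sufficient condition]\label{thm:upper}
Every stable $n\times n$ matrix $A$ has a lifted $k$-LI with $k\leq2H(A)+4n$ and with at most $5^n2^{H(A)}$ faces.
\end{theorem}

\begin{lemma}[\cite{BTN}]\label{lem:fold}
For $l\geq2$, the regular $2^l$-gon has a lifted description with $2l+1$ inequalities.
\end{lemma}
\begin{proof}
For $1\leq j<l$, let $g_j(u,v)$ be the maximum of $u\cos\phi+v\sin\phi$ over the odd multiples $\phi$ of $\pi/2^l$ in $(0,\pi/2^j)$. Each $g_j$ is increasing in both arguments, and $g_{l-1}$ is linear. The polygon is $g_1(|x_1|,|x_2|)\leq1$. For $2\leq j<l$ we have $g_{j-1}(u,v)=g_j(u',|v'|)$, where $(u',v')$ is $(u,v)$ rotated by $-\pi/2^j$. Thus the polygon is given by one inequality containing $l$ absolute values. Replace each absolute value $|w|$ by a new variable $z$ with $z\geq w$ and $z\geq-w$. By the monotonicity of the $g_j$, the projection is unchanged. \qed
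\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Choose coordinates in which $A$ is block triangular, with diagonal blocks $[a]$ and $[a,-b;b,a]$. For a block $[a]$, take the interval $[-1,1]$. For a mode of quality $q$, take a regular $N$-gon of inradius $1$ centered at the origin, where $N$ is the power of two with $4(1+q)\leq N<8(1+q)$. On its edges, the diagonal block gives an outward velocity of at most
$$a+b\tan(\pi/N)\;\leq\;a+4b/N\;<\;0 .$$
Rescaling the blocks of coordinates makes the off-diagonal blocks as small as we like. The product of the intervals and polygons then satisfies~(\ref{eq:nagumo}). An interval has $2$ inequalities and $3$ faces. A polygon has at most $2\log_2(1+q)+7$ lifted inequalities and $2N+1\leq17(1+q)$ faces. Under products, the numbers of inequalities add and the numbers of faces multiply. \qed
\end{proof}

\section{A Necessary Condition Uniform in the Dimension}

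We now state the main result.

\begin{theorem}[Necessary condition]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose a stable matrix $A$ has $m$ modes of quality at least $Q\geq1$ whose frequencies lie in an interval $[\omega,2\omega]$. Then every invariant polytope $P$ for $A$ satisfies $f(P)\geq Q^{cm}$.
\end{theorem}

The proof assigns a probability to each face. Lemma~\ref{lem:thin} shows that this probability is small if $A$ turns many directions tangent to the face into normal directions, provided that the flow crosses the boundary slowly. Lemma~\ref{lem:gauss} computes how much turning a skew-symmetric matrix does on average. Lemmas~\ref{lem:round}--\ref{lem:scale} provide coordinates in which both facts can be used.

\subsection{The Cell of a Face}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $y$ have law $\gamma$. Given a polytope $P$, let $x=x(y)$ be the point of $P$ nearest to $y$, and put $p=y-x$. Then $p$ is an outer normal at $x$. Both maps are monotone and $1$-Lipschitz. Such Gaussian projections are familiar from conic integral geometry~\cite{ALMT}.

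For a face $F$, let $T_F$ be its direction space, $\Pi_F$ the orthogonal projection onto $T_F$, and $N_F\subseteq T_F^\perp$ its normal cone. The {\em cells} $C_F=\mathrm{relint}(F)+N_F$ partition $\R^n$ into convex sets. Inside $C_F$, the Jacobians of $x$ and $p$ are $\Pi_F$ and $I-\Pi_F$. Under an expectation, $F$ denotes the face whose cell contains $y$. For any matrix $U$, put
$$U_F=(I-\Pi_F)\,U\,\Pi_F .$$
If $P$ is invariant for $A$, then by~(\ref{eq:nagumo}) the {\em inflow}
$$h(y)=-\ip{p}{Ax}$$
is nonnegative.

\begin{lemma}\label{lem:thin}
Let $P$ be invariant for $A$, let $1\leq k\leq n$ and $s,w,\eta>0$, and suppose $\E h\leq\eta$. Let $\mathcal F$ be a set of faces with $\sigma_1(A_F)\cdots\sigma_k(A_F)\geq s^k$ whose cells have total measure at least $w$. Then
$$|\mathcal F|\;\geq\;w\,2^{-n/2-2}\left(\frac{wks}{8e\eta}\right)^{k}.$$
\end{lemma}
\begin{proof}
Put $\theta=4\eta/w$. The cells on which the conditional mean of $h$ exceeds $\theta/2$ have total measure at most $w/2$. So it suffices to show that every other $F\in\mathcal F$ satisfies
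\begin{equation}\label{eq:cell}
\gamma(C_F)\leq2^{n/2+1}\left(\frac{2e\theta}{ks}\right)^k .
\end{equation}

First fix $y_0=x_0+p_0\in C_F$ with $h(y_0)\leq\theta$. Consider the symmetric compact convex sets
$$X=\{v\in T_F\mid x_0\pm v\in F\},\qquad Y=\{u\in T_F^\perp\mid p_0\pm u\in N_F\}.$$
Add the inequalities~(\ref{eq:nagumo}) for the pairs $(x_0+v,p_0+u)$ and $(x_0-v,p_0-u)$. This gives $\ip{u}{Av}\leq\theta$ for all $v\in X$ and $u\in Y$.

Let $X_1$ and $Y_1$ be the sections of $X$ and $Y$ by the spans of the first $k$ right and left singular vectors of $A_F$, respectively. Then $A_FX_1\subseteq\theta Y_1^\circ$, where the polar is taken in the second span. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$, so the Blaschke--Santal\'o inequality gives
$$s^k\vol_k(X_1)\vol_k(Y_1)\leq(2\pi e\theta/k)^k .$$
Among parallel sections of a symmetric convex set, the central one has the largest volume. Bounding the Gaussian density along the two spans by its maximum, we get
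\begin{equation}\label{eq:core}
\gamma\big(\sqrt2(X+Y)\big)\leq\pi^{-k}\vol_k(X_1)\vol_k(Y_1)\leq\left(\frac{2e\theta}{ks}\right)^k .
\end{equation}

We now average over the center $y_0$, as in the classical estimate for the symmetric part of a convex body~\cite{Stein}. Let $y,y'$ be independent standard Gaussians, and put $y_0=(y+y')/2$. The cell $C_F$ is a product set in $T_F\oplus T_F^\perp$. Hence, conditioned on $y,y'\in C_F$, the vectors $x,p,x',p'$ are independent. The conditional mean of $h(y_0)=-\frac14\ip{p+p'}{A(x+x')}$ therefore equals that of $h$, which is at most $\theta/2$. By Markov's inequality, the event
$$y\in C_F,\quad y'\in C_F,\quad h(y_0)\leq\theta$$
has probability at least $\gamma(C_F)^2/2$.

The vectors $\xi=(y+y')/\sqrt2$ and $\zeta=(y-y')/\sqrt2$ are independent standard Gaussians. On the event above, $\xi\in\sqrt2C_F$ and $\zeta\in\sqrt2(X+Y)$, where $X$ and $Y$ depend only on $\xi$. By~(\ref{eq:core}),
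$$\gamma(C_F)^2/2\;\leq\;\gamma(\sqrt2C_F)\,(2e\theta/(ks))^k .$$
A change of variables shows $\gamma(\sqrt2C_F)\leq2^{n/2}\gamma(C_F)$, and~(\ref{eq:cell}) follows. \qed
\end{proof}

For a Lipschitz map $v:\R^n\to\R^n$ with Jacobian $Dv$, Gaussian integration by parts gives the following two identities~\cite[Sect.~1.3]{Nualart}:
\begin{equation}\label{eq:stein}
\E[v\,y^T]=\E\,Dv,\qquad
\E\big(\ip{y}{v}-\tr Dv\big)^2=\E|v|^2+\E\tr\big((Dv)^2\big).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $P$ be a polytope and $M=\E[p\,x^T]$.
\begin{itemize}
\item[(a)] $M$ is symmetric, $\E\ip{y}{x}=\E\dim F$, and $\E\ip{y}{p}=n-\E\dim F$.
\item[(b)] If $P$ is symmetric, then $0\preceq M\preceq I/4$.
\item[(c)] For every skew-symmetric $L$, we have $\E\|L_F\|_2^2=\tr(L^TLM)+\E\ip{p}{Lx}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
By~(\ref{eq:stein}), $\E[x\,y^T]=\E\Pi_F$. Hence $M=\E\Pi_F-\E[xx^T]$, and (a) follows.

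If $P$ is symmetric, then $\E x=0$. The Gaussian Poincar\'e inequality gives $\E\ip{u}{x}^2\leq\E|\Pi_Fu|^2=\ip{u}{(\E\Pi_F)u}$ for every $u$, so $M\succeq0$. The upper bound follows from $\ip{u}{p}\ip{u}{x}\leq\ip{u}{y}^2/4$.

For (c), apply the second identity in~(\ref{eq:stein}) to $v=Lx$. Here $\tr Dv=\tr(L\Pi_F)=0$, $\ip{y}{v}=\ip{p}{Lx}$, and $\tr((Dv)^2)=-\|\Pi_FL\Pi_F\|_2^2$. Thus
$$\E\|\Pi_FL\Pi_F\|_2^2=\E|Lx|^2-\E\ip{p}{Lx}^2 .$$
On the other hand,
$$\E\|L\Pi_F\|_2^2=\tr(L^TL\,\E\Pi_F)=\tr(L^TLM)+\E|Lx|^2 .$$
Subtracting the first equation from the second gives (c). \qed
\end{proof}

Write $A=K+S$, where $K$ is skew-symmetric and $S$ is symmetric. Since $M$ is symmetric, $K$ does not contribute to the mean inflow:
\begin{equation}\label{eq:inflow}
\E h=-\E\ip{p}{Sx}=-\tr(SM).
\end{equation}

\subsection{Choosing the Coordinates}

We need coordinates in which $S$ is small and $\tr M$ is of order $n$, and we cannot afford any loss that grows with $n$. We use two known results.

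Let $\cov(X,Y)$ be the least number of translates of $Y$ that cover $X$, and let $B$ be the Euclidean ball of radius $\sqrt n$. Call a symmetric polytope $P$ {\em $\beta$-round} if
$$\cov(P,B),\quad\cov(B,P),\quad\cov(nP^\circ,B)\quad\mbox{are all at most }e^{\beta n}.$$
The first result is Milman's ellipsoid theorem~\cite{Milman}, \cite[Ch.~7]{Pisier}. It provides an absolute constant $\beta_0$ such that every symmetric polytope has a $\beta_0$-round image under an invertible linear map.

The second result concerns positive definite matrices~\cite{Bhatia03}. The function $d(G,G')=\|\log(G^{-1/2}G'G^{-1/2})\|_1$ is a metric on them, it is invariant under congruence, and
\begin{equation}\label{eq:power}
d(G^t,G'^{\,t})\leq t\,d(G,G')\qquad(0\leq t\leq1).
\end{equation}
Closed balls of this metric are compact. Since $d(G'^{\,t},G')=(1-t)\,d(I,G')$, we also have
\begin{equation}\label{eq:convex}
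d(G^t,G')\leq t\,d(G,G')+(1-t)\,d(I,G').
\end{equation}
For invertible $U$, put $\ell(U)=\sum_i|\log\sigma_i(U)|=d(I,U^TU)/2$. Then $\ell(U^{-1})=\ell(U)$ and $\ell(UV)\leq\ell(U)+\ell(V)$.

\begin{lemma}\label{lem:round}
Let $P$ be $\beta$-round and let $U$ be invertible.
\begin{itemize}
\item[(a)] $UP$ is $(\beta+\log3+\ell(U)/n)$-round.
\item[(b)] If $UP\subseteq P$, then $\ell(U)\leq4\beta n-\log|\det U|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta=\prod_i\max(1,\sigma_i(U))$. Then $\Delta\leq\cov(UB,B)\leq3^n\Delta$. For the lower bound, project onto the axes of $UB$ with $\sigma_i>1$ and compare volumes. For the upper bound, use $\cov(UB,B)\leq\vol(UB+B/2)/\vol(B/2)$.

Covering numbers are submultiplicative. So the upper bound, applied to $U$, $U^{-1}$ and $(U^T)^{-1}$, gives (a). If $UP\subseteq P$, then
$$\Delta\leq\cov(UB,UP)\,\cov(P,B)\leq e^{2\beta n}.$$
Since $\ell(U)=2\log\Delta-\log|\det U|$, we get (b). \qed
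\end{proof}

The next lemma makes $A$ nearly skew-symmetric while keeping $P$ round. Its proof adapts Browder's approximate fixed points~\cite{Browder}.

\begin{lemma}\label{lem:coords}
There is an absolute constant $\beta$ with the following property. If $P$ is a symmetric invariant polytope for $A$, and $|\tr A|\leq\eps n$ with $\eps>0$, then there are linear coordinates in which $P$ is $\beta$-round and $\|S\|_1\leq\beta\eps n$.
\end{lemma}
\begin{proof}
Start in coordinates in which $P$ is $\beta_0$-round. The maps $\phi_t(G)=e^{tA^T}Ge^{tA}$ form a group of isometries of $d$. By Lemma~\ref{lem:round}(b),
\begin{equation}\label{eq:orbit}
d(I,\phi_{-t}I)=d(I,\phi_tI)\leq8\beta_0n+2\eps tn\qquad(t\geq0).
\end{equation}

Let $0<\tau<1/\eps$ and $\theta=\eps\tau$. By~(\ref{eq:power}), the map $G\mapsto(\phi_\tau G)^{1-\theta}$ is a contraction. Let $G_\tau$ be its fixed point, and put $d_j=d(G_\tau,\phi_{-j\tau}I)$. By~(\ref{eq:convex}) and~(\ref{eq:orbit}),
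$$d_j\leq(1-\theta)\,d_{j+1}+\theta\,(8\beta_0+2\theta j)\,n .$$
The sequence $d_j$ grows at most linearly, so we may iterate this inequality. We obtain
$$d(G_\tau,I)\leq\sum_{j\geq0}\theta(1-\theta)^j(8\beta_0+2\theta j)\,n\leq(8\beta_0+2)\,n .$$

Thus $G_\tau$ converges, along a sequence $\tau\to0$, to a positive definite $G$ with $\|\log G\|_1\leq(8\beta_0+2)n$. In the equation $\phi_\tau G_\tau=G_\tau^{1/(1-\theta)}$, subtract $G_\tau$ from both sides, divide by $\tau$, and pass to the limit. This gives
$$A^TG+GA=\eps\,G\log G .$$
Now change coordinates by $U=G^{1/2}$. The symmetric part of $UAU^{-1}$ is $\frac\eps2\log G$, and $\ell(U)\leq(4\beta_0+1)n$. By Lemma~\ref{lem:round}(a), we can take $\beta=5\beta_0+3$. \qed
\end{proof}

\begin{lemma}\label{lem:scale}
For every $\beta$ there is $\mu>0$, independent of $n$, such that every $\beta$-round polytope $P$ has a dilate $rP$ for which $\tr M\geq\mu n$.
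\end{lemma}
\begin{proof}
Let $x_r,p_r,F_r$ refer to $rP$, and put $e(r)=\E|p_r|^2$. We show that $e$ drops by $n/4$ over a range of $r$ that depends only on $\beta$.

The map $y\mapsto y+x_r/r$ is injective, because $x_r$ is monotone. Its Jacobian determinant is $(1+1/r)^{\dim F_r}$. It sends $4B$ into $4B+P$, which has volume at most $e^{\beta n}\vol(5B)\leq(5e^\beta\sqrt{2\pi e})^n$. Therefore
$$\gamma\{y\in4B\mid\dim F_r\geq n/8\}\leq(5e^{\beta+1/2})^n(1+1/r)^{-n/8}.$$
For $r=1/\rho$, with $\rho=\rho(\beta)$ large, this is at most $1/16$. Also $\gamma(4B)\geq15/16$. Hence $\E\dim F_{1/\rho}\leq n/4$, and Lemma~\ref{lem:gauss}(a) gives
$$e(1/\rho)\geq n-2\,\E\ip{y}{x_{1/\rho}}\geq n/2 .$$

For $y\in4B$ we have $\max_{z\in rP}\ip{p_r}{z}=\ip{p_r}{x_r}\leq|y|^2/4\leq4n$. This says that $rp_r/4\in nP^\circ$. The map $y\mapsto y+rp_r/4$ is injective and has Jacobian determinant $(1+r/4)^{n-\dim F_r}$. So the same argument gives $n-\E\dim F_\rho\leq n/4$ for large $\rho$. As $\ip{p_\rho}{x_\rho}\geq0$, we get $e(\rho)\leq\E\ip{y}{p_\rho}\leq n/4$.

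Finally,
$$\tfrac12|p_r|^2=\max_u\Big(\ip{u}{y}-r\max_{z\in P}\ip{u}{z}-\tfrac12|u|^2\Big),$$
with the maximum at $u=p_r$. This is a convex function of $r$ with subgradient $-\ip{p_r}{x_r}/r$. Hence
$$n/4\;\leq\;e(1/\rho)-e(\rho)\;=\;2\int_{1/\rho}^{\rho}\E\ip{p_r}{x_r}\,\frac{dr}{r}.$$
Since $\tr M=\E\ip{p}{x}$, we can take $\mu=1/(16\log\rho)$. \qed
\end{proof}

We can now combine the lemmas.

\begin{proof}[Theorem~\ref{thm:main}]
By Lemma~\ref{lem:quotient}, at the cost of halving $c$, we may assume that $n=2m$ and that $P$ is symmetric. Rescale time so that $\omega=1$, and put $\eps=2/Q$. Every eigenvalue $a+\iota b$ then has $1\leq|b|\leq2$ and $-\eps\leq a<0$. Since $f(P)\geq2^n$, we may assume that $\eps$ is smaller than any given absolute constant. Choose coordinates by Lemma~\ref{lem:coords}.

{\em Step 1: the singular values of $K$.}
The matrix $R=(I-A)^{-1}=\int_0^\infty e^{-t}e^{tA}dt$ maps $P$ into $P$. Since $P$ is symmetric, so does $U=(I-R)/2=-AR/2$. From the eigenvalues, $|\det R|\geq3^{-n}$ and $|\det U|\geq6^{-n}$. As $A=-2UR^{-1}$, Lemma~\ref{lem:round}(b) gives $\ell(A)\leq(8\beta+4)n$.

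Now replace $P$ by the dilate from Lemma~\ref{lem:scale}, so that $\tr M\geq\mu n$. Put $\Lambda=e^{(8\beta+4)/\mu}$. At most $\mu n$ singular values of $A$ lie outside $[1/\Lambda,\Lambda]$. By Mirsky's inequality~\cite{Bhatia97},
$$\sum_i|\sigma_i(A)-\sigma_i(K)|\leq\|S\|_1\leq\beta\eps n .$$
So, for small $\eps$, at most $2\mu n$ singular values of $K$ lie outside $[1/(2\Lambda),2\Lambda]$.

{\em Step 2: a bounded substitute for $K$.}
The matrices $R_\pm=(I\pm K)^{-1}$ have norm at most $1$. Let
$$L=(R_--R_+)/2=K(I-K^2)^{-1}.$$
This matrix is skew-symmetric. Its singular values are $\sigma/(1+\sigma^2)$, where $\sigma$ runs over those of $K$. Hence $\|L\|\leq1/2$ and $L^TL\succeq(4\Lambda)^{-2}(I-\Pi_0)$, for an orthogonal projection $\Pi_0$ of rank at most $2\mu n$. By Lemma~\ref{lem:gauss}(b) and~(c),
\begin{equation}\label{eq:turn}
\E\|L_F\|_2^2\;\geq\;(4\Lambda)^{-2}(\mu n-2\mu n/4)\;=\;\nu n,\qquad\mbox{where }\nu=\frac{\mu}{32\Lambda^2}.
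\end{equation}

{\em Step 3: from $L$ back to $A$.}
Put $s=\nu/6$ and $k=\lceil sn\rceil$, and assume $\beta\eps\leq s$. Let $\mathcal F$ be the set of faces with $\sigma_k(A_F)\geq s$.

Suppose $F\notin\mathcal F$. Then $K_F=A_F-S_F$ is the sum of a matrix of rank at most $k-1$ and a matrix of trace norm at most $2sn$. The commutator $W=K\Pi_F-\Pi_FK$ equals $K_F+K_F^T$, and
$$L\Pi_F-\Pi_FL=(R_-WR_-+R_+WR_+)/2 .$$
Multiplying on the left by $I-\Pi_F$ gives $L_F$. So $L_F$ is the sum of a matrix of rank at most $4(k-1)$ and a matrix of trace norm at most $4sn$. Its singular values after the first $4(k-1)$ therefore sum to at most $4sn$. All of them are at most $1/2$, so
$$\|L_F\|_2^2\leq(k-1)+2sn\leq\nu n/2 .$$
For every face we have $\|L_F\|_2^2\leq n$. Thus~(\ref{eq:turn}) shows that the cells of $\mathcal F$ have total measure at least $w=\nu/2$.

{\em Step 4: counting.}
By~(\ref{eq:inflow}) and Lemma~\ref{lem:gauss}(b), $\E h\leq\beta\eps n$. Lemma~\ref{lem:thin} now yields
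$$f(P)\;\geq\;w\,2^{-n/2-2}\left(\frac{ws^2}{8e\beta\eps}\right)^{k}.$$
The constants $w,s,\beta$ are absolute, and $k\geq sn$. So, for $\eps$ below an absolute threshold, the right side is at least $(2/\eps)^{sn/2}=Q^{sm}$. \qed
\end{proof}

\section{The Exact Exponent}

The constant $c$ obtained above is very small. If the leading factor may depend on the number of modes, then the exponent can be found exactly.

\begin{theorem}[Sharp necessary condition for fixed $m$]\label{thm:exact}
For all $m\geq1$ and $\kappa\geq1$ there is $c(m,\kappa)>0$ with the following property. Suppose a stable matrix $A$ has $m$ modes of quality at least $Q\geq1$ whose frequencies lie in an interval $[\omega,\kappa\omega]$. Then every invariant polytope has at least $c(m,\kappa)\,Q^m$ faces. If $n=2m$, it has that many faces of dimension $m$.
\end{theorem}

We want to use Lemma~\ref{lem:thin} with $k=m$, so we need faces on which $A_F$ has rank $m$. They come from the next lemma, whose proof is a deformation argument of Duistermaat--Heckman type~\cite{DH}. The maps $x(y)$ and $p(y)$ are defined for a convex body just as for a polytope.

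\begin{lemma}\label{lem:form}
Let $K$ be an invertible skew-symmetric $2m\times2m$ matrix. Let $C$ be a compact convex set with $0$ in its interior, such that $e^{tK}C=C$ for all $t$. Put
$$\Omega=\sum_{j,l}(K^{-1})_{jl}\,dp_j\wedge dx_l .$$
Then $\Omega^m$ is nonzero on a subset of $\R^{2m}$ of positive measure.
\end{lemma}
\begin{proof}
Let $Z$ be the vector field $Ky$. The maps $x$ and $p$ commute with the rotations $e^{tK}$. So do their convolutions $x^\delta,p^\delta$ with a smooth radial probability density supported in the ball of radius $\delta$. Therefore the two smooth $1$-forms
$$\alpha_0=\ip{y}{K^{-1}dy},\qquad\alpha_1=\ip{p^\delta}{K^{-1}dx^\delta}$$
are preserved by the flow of $Z$. For $t\in[0,1]$, put $\alpha_t=(1-t)\alpha_0+t\alpha_1$, $\Omega_t=d\alpha_t$, and
$$a_t=\alpha_t(Z)=(1-t)|y|^2+t\ip{p^\delta}{x^\delta}.$$
Cartan's formula gives $i_Z\Omega_t=-da_t$.

If $C$ contains the ball of radius $r$ about $0$, then $\ip{p}{x}\geq r|p|$. Also $x$ is bounded, and $|x^\delta-x|,|p^\delta-p|\leq\delta$. So $a_t\to\infty$ as $|y|\to\infty$, uniformly in $t$ and in $\delta\leq r/2$. Fix a smooth compactly supported $\chi\geq0$ on $\R$ with $\chi(0)>0$. All the functions $\chi(a_t)$ are then supported in one ball.

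Let $\dot\alpha=\alpha_1-\alpha_0$. The form $\dot\alpha\wedge\Omega_t^m$ has degree $2m+1$, so it vanishes. Contracting it with $Z$ gives $\dot\alpha(Z)\,\Omega_t^m=m\,da_t\wedge\dot\alpha\wedge\Omega_t^{m-1}$. Consequently
$$\frac{\partial}{\partial t}\big(\chi(a_t)\,\Omega_t^m\big)=m\,d\big(\chi(a_t)\,\dot\alpha\wedge\Omega_t^{m-1}\big).$$
By Stokes' theorem, $\int\chi(a_1)\,\Omega_1^m=\int\chi(|y|^2)\,\Omega_0^m$. The right side is nonzero, because $\Omega_0$ is constant and nondegenerate, and it does not depend on $\delta$. As $\delta\to0$, the Jacobians of $x^\delta$ and $p^\delta$ converge boundedly almost everywhere. Hence $\int\chi(\ip{p}{x})\,\Omega^m\neq0$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:quotient} we may assume $n=2m$, and we rescale time so that $\omega=1$. Suppose the claim fails. Then there are $A_i,P_i,Q_i$ as in the statement such that $P_i$ has $o(Q_i^m)$ faces of dimension $m$. In particular $\eps_i=\kappa/Q_i\to0$. The eigenvalues of $A_i$ have real parts in $[-\eps_i,0)$.

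{\em Step 1: coordinates.}
We drop the index $i$ in this step. By John's theorem, we may assume that $P-P$ lies between the balls of radii $1$ and $\sqrt n$. This set is invariant, so $\|e^{tA}\|\leq\sqrt n$ for $t\geq0$. For $t\leq1/\eps$ we also have $\det e^{tA}\geq e^{-n}$. Hence the eigenvalues of
$$G=\eps\int_0^{1/\eps}e^{tA^T}e^{tA}\,dt$$
lie between two positive constants that depend only on $n$. Moreover,
$$A^TG+GA=\eps\,(e^{A^T/\eps}e^{A/\eps}-I).$$
After changing coordinates by $G^{1/2}$, we have $\|S\|=O(\eps)$, and $P-P$ lies between two fixed balls. Since $0\in P$, we have $P\subseteq P-P$ and $|x|,|p|\leq|y|$. So~(\ref{eq:inflow}) gives $\E h=O(\eps)$.

{\em Step 2: the limit.}
The matrices $A_i$ are bounded. Otherwise a subsequence of $A_i/\|A_i\|$ would converge to a nonzero skew-symmetric matrix whose eigenvalues are all zero. Pass to a subsequence on which $A_i\to K$, and $P_i\to C$ in the Hausdorff metric. Then $K$ is skew-symmetric and invertible, and $C$ has nonempty interior.

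We have $e^{tK}C\subseteq C$ for $t\geq0$, and equality holds because the volumes agree. The centroid of $C$ is fixed by all $e^{tK}$, so it is $0$. Thus $0$ is an interior point and Lemma~\ref{lem:form} applies. Choose a continuous compactly supported $\psi$ with $\int\psi\,\Omega^m\neq0$.

{\em Step 3: back to the polytopes.}
Define $\Omega_{(i)}$ by the formula for $\Omega$, with the same $K$, but with the maps $x,p$ of $P_i$. These maps are $1$-Lipschitz and converge locally uniformly to those of $C$. Under such convergence, the minors of the Jacobian converge weak-$*$ in $L^\infty$~\cite{Ball}. The density of $\Omega_{(i)}^m$ is a fixed linear combination of minors of the Jacobian of $(x,p)$. Therefore
\begin{equation}\label{eq:limit}
\int\psi\,\Omega_{(i)}^m\;\longrightarrow\;\int\psi\,\Omega^m\neq0 .
\end{equation}

On the cell of a face $F$ of $P_i$, the form $\Omega_{(i)}$ vanishes on $T_F$ and on $T_F^\perp$. So its $m$-th power is zero unless $\dim F=m$. In that case, regard $K_F$ and $(K^{-1})_F$ as maps from $T_F$ to $T_F^\perp$. The density of $\Omega_{(i)}^m$ then has absolute value
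$$m!\,|\det(K^{-1})_F|\;=\;m!\,|\det K_F|/\det K,$$
by Jacobi's identity for complementary minors.

These densities are uniformly bounded, and the Gaussian density is bounded below on the support of $\psi$. So~(\ref{eq:limit}) yields constants $s,w>0$ such that, for all large $i$, the cells of the $m$-dimensional faces with $|\det K_F|\geq2s^m$ have total measure at least $w$. Since $A_i\to K$, these faces satisfy $|\det(A_i)_F|\geq s^m$ for large $i$. By Lemma~\ref{lem:thin} with $k=m$ and $\eta=O(\eps_i)$, their number is at least a positive constant times $\eps_i^{-m}$. This is a contradiction. \qed
\end{proof}

\section{Matching the Two Conditions}

To state a bound for all stable matrices, we group the modes of quality $q\geq2$ into {\em classes}. Two modes are in the same class if they have the same $\lfloor\log_2b\rfloor$ and the same $\lfloor\log_2\log_2q\rfloor$.

\begin{corollary}\label{cor:size}
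Let $A$ be a stable $n\times n$ matrix with exactly $m$ modes, and let $\kappa\geq1$ and $Q\geq2$.
\begin{itemize}
\item[(a)] If the frequencies are within a factor $\kappa$ of each other and the qualities lie in $[Q,Q^\kappa]$, then
$$\size(A)=\Theta(n+m\log Q),$$
with constants that depend only on $\kappa$.
\item[(b)] If the frequencies are within a factor $\kappa$ of each other and the qualities lie in $[Q,\kappa Q]$, then the least number of faces of an invariant polytope is $\Theta(Q^m)$, and
$$m\log_2Q-O(1)\;\leq\;\size(A)\;\leq\;2m\log_2Q+O(1),$$
with constants that depend only on $n$ and $\kappa$.
\item[(c)] If there are at most $J\geq1$ nonempty classes, then
$$c'\,(n+H(A)/J)\;\leq\;\size(A)\;\leq\;2H(A)+4n,$$
with an absolute constant $c'>0$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. For the lower bounds we use Proposition~\ref{prop:faces}(a), which in particular gives $\size(A)\geq n$. In (a), some octave contains at least $m/(1+\log_2\kappa)$ modes, and Theorem~\ref{thm:main} applies to them. Part (b) follows from Theorem~\ref{thm:exact}.

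In (c), we may assume $H(A)>n$. The modes with $q<2$ contribute at most $n$ to $H(A)$, so some class contributes at least $(H(A)-n)/J$. If that class has $m'$ modes and least quality $Q'$, then its contribution is at most $4m'\log_2Q'$. By Theorem~\ref{thm:main}, $\size(A)\geq c\,m'\log_2Q'$. \qed
\end{proof}

\begin{remark}
By Proposition~\ref{prop:faces}, the lower bounds on $\size(A)$ also hold, up to a constant factor and an additive constant, for the number of atoms in any existential formula that defines an invariant polytope. They hold in the same way for the number of units of any ReLU network that has an invariant polytope as a sublevel set. Under the hypothesis of Theorem~\ref{thm:main}, every triangulation of an invariant polytope has at least $2^{-n-1}Q^{cm}$ simplices. \qed
\end{remark}

\begin{example}
Consider the first $m$ modes of a vibrating string, with frequencies $1,2,\ldots,m$ and a common quality $Q\geq2$. The frequency ratio is unbounded and there are many resonances. However, at least half of the modes lie in the octave $[m/2,m]$. So every invariant polytope has at least $Q^{cm/2}$ faces, and $\size(A)=\Theta(m\log Q)$ with absolute constants. The same order holds for frequencies $j^\alpha$ with any fixed $\alpha>0$. \qed
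\end{example}

\begin{example}
Let $C$ be the unit ball of any complex norm on $\mathbb C^m$. Let $P$ be a polytope with $C\subseteq P\subseteq(1+\delta)C$, where $0<\delta\leq1/3$. If $p$ is an outer normal of $P$ at $x$, then $\ip{p}{e^{\iota\phi}x}\leq(1+\delta)\ip{p}{x}$ for all $\phi$. Hence $\ip{p}{\iota x}\leq\sqrt{3\delta}\,\ip{p}{x}$. By~(\ref{eq:nagumo}), $P$ is invariant for multiplication by $\iota-\sqrt{3\delta}$, and Theorem~\ref{thm:main} gives $f(P)\geq(3\delta)^{-cm/2}$. Thus the lower bound $\Omega(m\log(1/\delta))$ of~\cite{BTN} for lifted approximations of the Euclidean ball holds for the unit ball of every complex norm. \qed
\end{example}

\section{Conclusion}

We showed that lightly damped modes of comparable frequency force every invariant polytope to have a number of faces that is exponential in the number of modes, with a base that is a power of the quality. When the frequencies and the logarithms of the qualities are comparable, this determines the size of the shortest existential description of an invariant polytope up to a constant factor. Folding one polygon for each mode is then optimal, and neither mixing the modes nor using disjunctions improves the order.

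We did not prove that $\size(A)=\Theta(n+H(A))$ for every stable $A$. That would follow from removing the factor $J$ in Corollary~\ref{cor:size}(c). We also do not know whether a nonconvex invariant can have a substantially shorter description than every convex one.

\end{document}
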